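\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Radiographs of a moving mass distribution:\\
lower bounds for every motion by homeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}

One $d$-dimensional projection cannot determine a mass distribution in
$\R^n$ when $d<n$, but several projections taken during a known motion
might. We ask how few can suffice when the objects are all finite
measures on a cube, point masses included, and the motion may be any
sequence of homeomorphisms. We prove that fewer than $2n/d$ never do:
every motion admits two disjoint finite sets, of size bounded in terms
of $n$, with identical radiographs. In the borderline case of three
planar radiographs of a solid, we prove that no motion permits
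reconstruction that is Lipschitz stable in total variation. Conversely,
for each $T>2n/d$ there is a homeomorphism whose iterates give stable
reconstruction from $T$ radiographs. The least number for stable
reconstruction is therefore $\lfloor 2n/d\rfloor+1$ whenever $d$ does
not divide $2n$, and it is exactly four for planar radiographs of a
solid.

\end{abstract}

\newpage {\small\tableofcontents}

\newpage

\section[Introduction \textnormal{\\[1ex] \footnotesize The question,
the answer, and a guide to the sections.}]{Introduction}
\label{sec:intro}

A camera that cannot move around an object can still gain information
if the object moves. Vixie and Sandine~\cite{VS} made this precise for
discretized objects. They showed that generic linear dynamics permit
reconstruction as soon as there are as many measured numbers as
unknowns. For $N^3$ voxels and a detector with $N^2$ pixels this takes
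$N$ radiographs, and no linear dynamics can do better.

Without the grid this count says nothing, since objects and radiographs
both range over infinite-dimensional spaces. In fact a sufficiently
rough motion makes a fixed number of radiographs determine every mass
distribution. This paper is about the obstruction that remains. For
$d$-dimensional radiographs of $n$-dimensional objects, with point
masses allowed, it lies at $2n/d$ exposures. Our lower bounds hold for
every motion by homeomorphisms, with no assumption of smoothness or
genericity. For $d=1$ the stable version of the question is answered by
Sternfeld's theorem on Kolmogorov superpositions~\cite{St85}. That
theorem does not apply to detectors of dimension two or more.

\bigskip

The paper runs as follows. Sections~\ref{sec:problem}
and~\ref{sec:nota} give the problem and the notation.
Section~\ref{sec:coin} supplies a substitute for transversality that is
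valid for all continuous maps. Section~\ref{sec:ghost} uses it to prove
the main result, that fewer than $2n/d$ radiographs never determine all
objects. Three planar radiographs of a solid sit exactly at the
threshold, and section~\ref{sec:three} shows by another method that they
are never stable. Section~\ref{sec:enough} constructs a motion that
succeeds above the threshold. Nonlinear measurements are treated in
section~\ref{sec:nonlin}, and earlier work is discussed in
section~\ref{sec:known}. We end with examples and with the borderline
cases that we have not settled.

\section[The Problem \textnormal{\\[1ex] \footnotesize Objects are
measures and radiographs are their images. We distinguish unique from
stable reconstruction.}]{The Problem}
\label{sec:problem}

Fix integers $1\le d<n$, and let $P:\R^n\to\R^d$ keep the first $d$
coordinates. An \emph{object} is a finite positive Borel measure $\mu$
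on $Q=[0,1]^n$. A \emph{motion} is a list of continuous injective maps
$f_1,\dots,f_T:Q\to\R^n$, where $f_t(x)$ is the position of the material
point $x$ at exposure $t$. Stationary dynamics are the special case
$f_t=\Phi^{t-1}$, with $\Phi$ a homeomorphism of $\R^n$. Put
$\phi_t=P\circ f_t$. The $t$th \emph{radiograph} is the image measure
$\phi_{t*}\mu$.

The motion is \emph{determining} if different objects always have
different lists of radiographs. It is \emph{stable} if there is a
constant $C$ with
\begin{equation}\label{eq:stable}
 \|\mu\|\le C\sum_{t=1}^T\|\phi_{t*}\mu\|
\end{equation}
for every difference $\mu$ of two objects, that is, for every finite
signed measure on $Q$. The norm is total variation. Let
$T_{\rm det}(n,d)$ and $T_{\rm st}(n,d)$ be the least $T$ for which some
motion is determining, respectively stable.

\section[Notation \textnormal{\\[1ex] \footnotesize Boxes, plaques,
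ghosts, and three facts about dimension.}]{Notation}
\label{sec:nota}

The lower bounds are local, and we prove them on any nonempty
topological $n$-manifold $X$. Let $\phi:X\to\R^d$ be continuous.

\begin{description}
\item[\hspace{.4in}box $\equiv$] An open subset of $X$, identified
homeomorphically with a product $B\times E$ of open balls in $\R^d$ and
$\R^{n-d}$ so that $\phi$ becomes the projection to $B$.
\item[\hspace{.4in}plaque $\equiv$] A set $\{a\}\times E$ in a box.
\item[\hspace{.4in}submersion $\equiv$] A map $\phi$ whose boxes cover
$X$. No smoothness is implied.
\item[\hspace{.4in}ghost $\equiv$] A nonzero measure
$\mu=\sum\pm\delta_{x_i}$ on finitely many distinct points, with
$\phi_{t*}\mu=0$ for every $t$.
\item[\hspace{.4in}$H_c^*\equiv$] \v Cech cohomology with compact
supports and coefficients mod $2$.
\item[\hspace{.4in}$\dim W\equiv$] The largest $m$ such that
$H_c^m(U)\ne0$ for some open $U\subset W$.
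\end{description}

By invariance of domain, the maps $\phi_t$ of any motion are submersions
on the interior of $Q$. The positive and negative atoms of a ghost are
two disjoint sets of equal size with the same radiographs.

We use $\dim$ only for locally compact subsets of manifolds, where it is
finite. We need the following standard facts
\cite[\S\S II.15, II.16, IV.6, IV.7]{Br}.

\begin{description}
\item[(D1)] If $C\subset W$ is closed, then
$\dim W=\max(\dim C,\dim(W\setminus C))$. If $W\neq\emptyset$, then $W$
has a point all of whose open neighborhoods have dimension $\dim W$.
\item[(D2)] $\dim\R^k=k$, and $\dim(W\times W')=\dim W+\dim W'$ for
nonempty spaces.
\item[(D3)] If $g:W\to W'$ is continuous, then
$\dim W\le\dim W'+\max_y\dim g^{-1}(y)$. In particular,
$\dim W\le\dim W'$ if $g$ is injective.
\end{description}

Fact (D3) comes from the Leray spectral sequence with compact supports,
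and does not require $g$ to be proper.

\section[Coincidences are never scarce \textnormal{\\[1ex]
\footnotesize The equation $g(x)=g(x')$ has at least the expected
dimension of solutions, transverse or not.}]{Coincidences are never scarce}
\label{sec:coin}

A system of $s$ continuous equations may lower dimension by much more
than $s$, or have no solutions at all. Equations of the form
$g(x)=g(x')$ are better behaved, because they are symmetric.

\begin{lem}[Coincidence Lemma]\label{lem:coin}
Let $\dim W=m$ and let $g:W\to\R^s$ be continuous, with $1\le s<m$. Then
\[
 Z=\{(x,x')\in W^2:\ x\ne x',\ g(x)=g(x')\}
\]
has dimension at least $2m-s$.
\end{lem}

\begin{proof}
After passing to an open subset we have a nonzero
$\alpha\in H_c^m(W)$. Let $W^*$ be the space of unordered pairs of
distinct points, and let $w\in H^1(W^*)$ be the class of its double
cover by ordered pairs. The symmetric square of $W$ consists of $W^*$
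and a closed diagonal copy of $W$. This gives a connecting map
$\delta:H_c^m(W)\to H_c^{m+1}(W^*)$. We first check the classical fact
that
\begin{equation}\label{eq:theta}
 \theta(\alpha)\equiv w^{m-1}\delta\alpha\ne0
 \quad\text{in }H_c^{2m}(W^*).
\end{equation}

The operation $\theta$ is natural for pointed maps $W_1^+\to W^+$ of
one-point compactifications. Indeed, such a map induces a map of
compactified symmetric squares that preserves diagonals. On
$H_c^*(W^*)$ it acts by pulling back to an open subset of $W_1^*$ and
extending by zero, and over that subset the double covers correspond.

If $W=\R^m$, then midpoint, distance and direction identify $W^*$ with
$\R^m\times(0,\infty)\times\R P^{m-1}$. Here $\delta\alpha$ generates
$H_c^{m+1}$, so $\theta(\alpha)$ is the top class. If $W$ is a closed
connected $m$-manifold, then $\alpha$ is extended by zero from a chart.
So $\theta(\alpha)$ is extended from the top class of a connected open
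subset of the $2m$-manifold $W^*$, and is nonzero. If $W^+$ is a finite
polyhedron, we use Thom's theorem that every mod $2$ homology class is
represented by a closed manifold~\cite{Th}. Thus $\alpha$ pulls back
nontrivially to some closed connected $m$-manifold, and naturality gives
\eqref{eq:theta}. In general $W^+$ is an inverse limit of pointed finite
polyhedra. By continuity of \v Cech cohomology, $H_c^*(W)$ and
$H_c^*(W^*)$ are the corresponding direct limits. The class $\alpha$ is
represented by compatible nonzero classes $\alpha_i$. The classes
$\theta(\alpha_i)$ are compatible and all nonzero, which proves
\eqref{eq:theta}.

Let $Z^*$ be the image of $Z$ in $W^*$. It is closed. Over its
complement, the direction of $g(x)-g(x')$ is an odd map to $S^{s-1}$, so
$w^s$ vanishes there. Put $\xi=w^{m-1-s}\delta\alpha$, a class of degree
$2m-s$. If $\xi$ restricted to zero on $Z^*$, it would come from
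$H_c^*(W^*\setminus Z^*)$, and then $w^s\xi=0$. This contradicts
\eqref{eq:theta}. Hence $\dim Z^*\ge2m-s$, and $Z$ is a double cover of
$Z^*$.
\end{proof}

\section[Fewer than $2n/d$ radiographs are never enough
\textnormal{\\[1ex] \footnotesize We grow families of nearly invisible
configurations until they have more parameters than their
radiographs.}]{Fewer than $2n/d$ radiographs are never enough}
\label{sec:ghost}

A configuration of $K$ signed points has $nK$ parameters. To hide it
from one radiograph we pair off points of opposite signs, which takes
$dK/2$ equations. So one expects ghosts when $Td<2n$. The difficulty is
that these equations have many useless solutions, in which paired points
coincide. We impose the equations in stages and account for the
cancellation at each stage.

\begin{thm}[Ghost Theorem]\label{thm:ghost}
Let $\phi_1,\dots,\phi_T$ be submersions from an $n$-manifold $X$ to
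$\R^d$, where $1\le d<n$ and $Td<2n$. Then there is a ghost with at most
$2^{dT^2}$ atoms of each sign.
\end{thm}

A \emph{pattern} $\Gamma$ is a nonempty finite set of vertices $v$ with
signs $\varepsilon_v=\pm1$, together with a partial matching for each
color $t=1,\dots,T$. Matched vertices have opposite signs. A
\emph{loose end} is a pair $(v,t)$ such that $v$ is unmatched in color
$t$. Let $b(\Gamma)$ be the number of loose ends, and let $p(\Gamma)$ be
the number of vertices that have at least one.

Let $W(\Gamma)$ be the space of lists $x=(x_v)$ of \emph{distinct}
points of $X$ such that $\phi_t(x_u)=\phi_t(x_v)$ whenever $u$ and $v$
are matched in color $t$. It is locally compact. The measure
$\mu_x=\sum\varepsilon_v\delta_{x_v}$ is visible only at the loose ends:
\begin{equation}\label{eq:loose}
 \phi_{t*}\mu_x=\sum_{v:\,(v,t)\text{ loose}}
 \varepsilon_v\,\delta_{\phi_t(x_v)} .
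\end{equation}
We consider only patterns with $W(\Gamma)\ne\emptyset$. Their
\emph{excess} and \emph{rate} are
\[
 e(\Gamma)=2\dim W(\Gamma)-d\,b(\Gamma),\qquad
 r(\Gamma)=e(\Gamma)/p(\Gamma).
\]
By (D1), $W(\Gamma)$ has an open subset $W_0$ of full dimension on which
the points $x_v$ range over pairwise disjoint subsets of $X$. We call
such a set \emph{separated}.

In the next three lemmas we assume that there is no ghost.

\begin{lem}[The rate is bounded]\label{lem:bound}
Every pattern has $p\ge1$ and $r\le dT$.
\end{lem}

\begin{proof}
If $p=0$, then $\mu_x$ is a ghost. On a separated set $W_0$, consider
the map to $\R^{db}$ that records $\phi_t(x_v)$ at every loose end. If
it had the same value at $x\ne x'$, then $\mu_x-\mu_{x'}$ would be a
ghost by \eqref{eq:loose}. So it is injective. Hence
$\dim W(\Gamma)\le db$ and $e\le db\le dTp$.
\end{proof}

\begin{lem}[Attaching]\label{lem:attach}
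Suppose that $r(\Gamma)>0$ and no vertex has more than one loose end.
Then some pattern with at most twice as many vertices has rate at least
$r(\Gamma)+2n-Td$.
\end{lem}

\begin{proof}
Given a loose end $(v,t)$, add a vertex of the opposite sign and match
it to $v$ in color $t$. This changes $b$ by $T-2$. It raises the
dimension by at least $n-d$. To see this, take $x\in W(\Gamma)$ as in
(D1) and a box for $\phi_t$ around $x_v$. Since $d<n$, the plaque of
$x_v$ contains a point $(\phi_t(x_v),s_0)$ different from every $x_u$.
For $x'$ near $x$ and $s$ near $s_0$, place the new vertex at
$(\phi_t(x'_v),s)$. Now apply (D2) and (D3).

The excess therefore grows by at least $2(n-d)-d(T-2)=2n-Td$. Do this at
each of the $p$ original loose ends. Afterwards only the $p$ new
vertices can have loose ends.
\end{proof}

\begin{lem}[Doubling]\label{lem:double}
Suppose that $r=r(\Gamma)>0$, and that the largest number of loose ends
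at a vertex is $k\ge2$. Then there is a pattern $\Gamma'$, with at most
twice as many vertices, such that either
\begin{enumerate}
\item[(i)] $r(\Gamma')\ge r$ and no vertex of $\Gamma'$ has more than
$k-1$ loose ends, or
\item[(ii)] $r(\Gamma')>2r$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $m=\dim W(\Gamma)$, and write $b,p,e$ for the other numbers of
$\Gamma$. Choose one loose end at each vertex that has at least two, and
let $J$ be the set of chosen ends. Since $e>0$, we have
$d|J|\le db/2<m$.

Apply Lemma~\ref{lem:coin} on a separated set $W_0$ to the map that
records the values at $J$. The resulting pairs $(x,x')$ form a space of
dimension at least $2m-d|J|$. Divide it according to the set
$F=\{v:x_v=x'_v\}$ of vertices that cancel in $\mu_x-\mu_{x'}$. By
repeated use of (D1), one of the pieces $Z_F$ has dimension at least
$2m-d|J|$. Fix this $F$. Its complement $S$ is nonempty, because
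$x\ne x'$.

Let $b_F$ and $p_F$ be the contributions of $F$ to $b$ and $p$, and let
$j_F$ count the ends in $J$ at vertices of $F$. Our choice of $J$ gives
\begin{equation}\label{eq:half}
 2j_F\le b_F .
\end{equation}

Form a pattern $\Gamma_S$ from two copies of $S$, with all signs
reversed in the second. Keep the edges within each copy. Also match the
two copies of $v$ in color $t$ if $(v,t)\in J$, or if $v$ was matched in
color $t$ to a vertex of $F$. Then
\[
 b(\Gamma_S)=2(b-b_F-|J|+j_F),\qquad p(\Gamma_S)=2(p-p_F),
\]
and no vertex has more than $k-1$ loose ends. Forgetting the points
indexed by $F$ maps $Z_F$ continuously to $W(\Gamma_S)$. Let $Y$ be a
fiber of this map of the largest dimension $\ell$. By (D3),
$\dim W(\Gamma_S)\ge2m-d|J|-\ell$. Together with \eqref{eq:half} this
gives
\[
 e(\Gamma_S)\ \ge\ 2e+2d(b_F-j_F)-2\ell\ \ge\ 2rp+db_F-2\ell .
\]
If $2\ell\le db_F+2rp_F$, then $e(\Gamma_S)\ge r\,p(\Gamma_S)$, and (i)
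holds.

Suppose instead that $2\ell>db_F+2rp_F$, so that in particular
$\ell\ge1$. We build the new pattern out of the points that cancelled.
Regard $Y$ as a subset of $W_0$ on which the points indexed by $S$ are
constant. Among its closed subsets of dimension $\ell$, choose one,
$Y_0$, on which as many of the $x_v$ as possible are constant. Let
$F'\subset F$ index the others. It is nonempty because $\ell\ge1$.

For $v\in F'$, every level set of $x_v$ in $Y_0$ has dimension less than
$\ell$. By (D3), the closed set $\{(y,y')\in Y_0^2:y_v=y'_v\}$ has
dimension less than $2\ell$. By (D1) and (D2), the pairs with
$y_v\ne y'_v$ for all $v\in F'$ form a space of dimension $2\ell$.

Form $\Gamma'$ from two copies of $F'$ with opposite signs. Keep the
edges within each copy, and match the two copies of $v$ in color $t$ if
$v$ was matched in that color to a vertex outside $F'$. All points
outside $F'$ are constant on $Y_0$, so the pairs just described map
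injectively into $W(\Gamma')$. Also $b(\Gamma')\le2b_F$ and
$p(\Gamma')\le2p_F$. Therefore
\[
 e(\Gamma')\ \ge\ 4\ell-2db_F\ >\ 4rp_F\ \ge\ 2r\,p(\Gamma'),
\]
which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ghost}]
Suppose there is no ghost. A single vertex has rate $2n-Td\ge1$. Given
any pattern of rate $r\ge1$, apply Lemma~\ref{lem:double} repeatedly. If
alternative (ii) occurs, stop: the rate now exceeds $2r\ge r+1$.
Otherwise, after at most $T-1$ applications, no vertex has more than one
loose end. Lemma~\ref{lem:attach} then raises the rate to at least
$r+1$. Such a round multiplies the number of vertices by at most $2^T$.
After $dT$ rounds the rate exceeds $dT$, contrary to
Lemma~\ref{lem:bound}.

Every pattern that occurred had at most $2^{dT^2}$ vertices. The absence
of ghosts was used only through Lemma~\ref{lem:bound} for these
patterns, and the ghosts in its proof have at most twice that many
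atoms. So a ghost of the stated size exists.
\end{proof}

{\bf Remark:} Doubling never closes the last loose end at a vertex. This
is the source of \eqref{eq:half}, which pays for the dimension lost to
cancellation. Last ends are closed by attaching, and that is the only
step that uses submersions or the inequality $d<n$.

\section[Three radiographs of a solid are never stable
\textnormal{\\[1ex] \footnotesize At the threshold nothing is gained by
counting. Either long chains of dipoles exist, or the problem contains a
planar one.}]{Three radiographs of a solid are never stable}
\label{sec:three}

For $n=3$, $d=2$ and $T=3$ we have $Td=2n$, so attaching gains nothing
and another argument is needed.

\begin{thm}[Three Radiograph Theorem]\label{thm:three}
Let $\phi_1,\phi_2,\phi_3$ be submersions from a $3$-manifold $X$ to
$\R^2$. For every $\epsilon>0$ there is a nonzero finite integer
combination $\mu$ of point masses with
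$\sum_t\|\phi_{t*}\mu\|\le\epsilon\|\mu\|$.
\end{thm}

We may take $X$ to be a box $D_0\times E_0$ for $\phi_3$, so that
$\phi_3(u,s)=u$. For $z=(u,s^+,s^-)$ put $x^\pm(z)=(u,s^\pm)$. The
dipole $\delta_{x^+(z)}-\delta_{x^-(z)}$ is invisible in the third
radiograph. It leaves four marks on the other two, which we group into
two maps to $\R^2\times\R^2$:
\[
 I(z)=\bigl(\phi_1(x^+),\phi_2(x^-)\bigr),\qquad
 O(z)=\bigl(\phi_2(x^+),\phi_1(x^-)\bigr).
\]

A \emph{block} is a product $D\times E^+\times E^-$ of an open disc in
$D_0$ and two disjoint open intervals in $E_0$. It is \emph{thick} if
both $I$ and $O$ send each of its nonempty open subsets onto a set with
interior points. It is \emph{thin} if its image under $I$ is meager.
Theorem~\ref{thm:three} follows from Lemmas~\ref{lem:thick}
and~\ref{lem:thin} below, according to whether a thick block exists.

\bigskip

We use some standard facts about Baire category~\cite{Ke}. A continuous
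map of Polish spaces is \emph{category preserving} if no nonempty open
set has nowhere dense image. Equivalently, preimages of nowhere dense
sets are nowhere dense. Open maps have this property, and it passes to
compositions, products and restrictions to open sets. The image of a
nonempty open set under such a map is analytic and not meager, so it is
comeager in some nonempty open set. An open continuous surjection sends
comeager sets to comeager sets.

\begin{lem}[Exchange]\label{lem:exchange}
Let $\Omega$ be a thick block, and let $G=(G^+,G^-)$ be the restriction
of $I$ or $O$ to $\Omega$. There is a dense $G_\delta$ set
$R\subset\R^4$ with the following property. Let $W$ be a nonempty Polish
space, and let $a^\pm:W\to\R^2$ be category preserving, with
$a^+(W)\times a^-(W)\subset G(\Omega)$. Put
\[
 h(w,w')=(a^+(w),a^-(w')),\qquad
 C_h=\{(w,w',z):\ G(z)=h(w,w')\in R\}.
\]
Then:
\begin{enumerate}
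\item[(i)] the projection $C_h\to h^{-1}(R)$ is open and onto;
\item[(ii)] the projection $C_h\to\Omega$ is category preserving;
\item[(iii)] if $y:W\to X$ is continuous, each of the four equations
$x^\pm(z)=y(w)$ and $x^\pm(z)=y(w')$ defines a closed nowhere dense
subset of $C_h$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $R$ be the complement of the union of the boundaries of the compact
sets $G(K)$, where $K$ runs over the closed rational balls in $\Omega$.
If $G(z)\in R$, then $G$ sends every neighborhood of $z$ onto a
neighborhood of $G(z)$. This gives (i).

Take a nonempty basic open set $C_h\cap(U\times U'\times V)$. By the
same observation we can shrink $U$ and $U'$ so that
$a^+(U)\times a^-(U')\subset G(V)$. Choose nonempty open sets $A^+$ and
$A^-$ in which $a^+(U)$ and $a^-(U')$, respectively, are comeager. Then
$V_1=V\cap G^{-1}(A^+\times A^-)$ is open and nonempty. As $G$ is
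category preserving, the set
\[
 V_2=\{z\in V_1:\ G(z)\in R\cap(a^+(U)\times a^-(U'))\}
\]
is comeager in $V_1$. It lies in the projection of our basic open set,
which proves (ii).

For (iii) it suffices, by symmetry, to treat $x^+$. Write
$G^+=\phi\circ x^+$, where $\phi$ is $\phi_1$ or $\phi_2$. The equation
$x^+(z)=y(w')$ implies $a^+(w)=\phi(y(w'))$. This holds only on a closed
nowhere dense subset of $W^2$, because $a^+$ is constant on no nonempty
open set. Since $h^{-1}(R)$ is dense in $W^2$, (i) finishes this case.

Finally, suppose that $x^+(z)=y(w)$ throughout the basic open set above.
If $z_1,z_2\in V_2$ have the same value of $G^+$, a single $w\in U$
serves for both, so $x^+(z_1)=x^+(z_2)$. But the open set $x^+(V_1)$
contains a box for $\phi$. It therefore contains disjoint nonempty open
sets $X_1,X_2$ with the same image $B$ under $\phi$. The map $G^+$ is
open, so both sets $G^+(V_2\cap(x^+)^{-1}X_i)$ are comeager in $B$. They
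intersect, which is a contradiction.
\end{proof}

\begin{lem}\label{lem:thick}
If there is a thick block $\Omega$, the conclusion of
Theorem~\ref{thm:three} holds.
\end{lem}

\begin{proof}
Put $G_j=I$ for odd $j$ and $G_j=O$ for even $j$. For each $L\ge1$, with
$N=2^{L-1}$, we construct a nonempty Polish space $W$ and continuous
maps $z_{jk}:W\to\Omega$, for $1\le j\le L$ and $1\le k\le N$. We call
$j$ the layer. We require that:
\begin{enumerate}
\item[(a)] each $z_{Lk}$ is category preserving;
\item[(b)] at every $w\in W$, points $x^\pm(z_{jk})$ from different
layers are different;
\item[(c)] at every $w\in W$, for $j<L$ and for each sign,
\[
 \sum_k\delta_{G_j^\pm(z_{jk})}=\sum_k\delta_{G_j^\pm(z_{j+1,k})}.
\]
\end{enumerate}
For $L=1$ take the identity map of $\Omega$.

Given the construction for $L$, put $G=G_L$ and
$a_k^\pm=G^\pm\circ z_{Lk}$. These maps are category preserving. By
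thickness, the interior of $G(\Omega)$ has a dense open preimage in
$\Omega$. By (a), that set has a dense open preimage under each
$z_{Lk}$. We may therefore replace $W$ by a small open subset such that
$a_k^+(W)\times a_k^-(W)\subset G(\Omega)$ for every $k$. Shrinking
again, we arrange that points from different layers have disjoint
ranges.

For $(w,w')\in W^2$, let the new layer $j\le L$ consist of all
$z_{jk}(w)$ and all $z_{jk}(w')$. Let layer $L+1$ consist of one
$G$-preimage of each of the $2N$ points
\[
 (a_k^+(w),a_k^-(w')),\qquad (a_k^+(w'),a_k^-(w)).
\]
More precisely, let $W_2$ be the dense $G_\delta$ subset of $W^2$ on
which these points all lie in $R$. Let $C\subset W_2\times\Omega^{2N}$
be the space of all choices of preimages. It is Polish and nonempty, and
(c) holds on it.

Each of the $2N$ points defines a space $C_h$ as in
Lemma~\ref{lem:exchange}, with $w$ and $w'$ interchanged in half the
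cases. By part (i), $C$ projects openly onto the part of $C_h$ over
$W_2$, and that part is dense. So $C\to C_h$ is category preserving.
Part (ii) now gives (a). By part (iii), (b) holds after removing
finitely many closed nowhere dense sets from $C$. This completes the
induction.

Evaluate the maps at any point of $W$ and put
\[
 \mu=\sum_{j,k}(-1)^j\bigl(\delta_{x^+(z_{jk})}-\delta_{x^-(z_{jk})}\bigr).
\]
Atoms of opposite signs never coincide, by (b) and the disjointness of
$E^+$ and $E^-$. So $\|\mu\|=2LN$. The third radiograph vanishes. Each
layer contributes four measures of norm $N$ to the other two. By (c),
these all cancel except for two from the first layer and two from the
last. Thus $\sum_t\|\phi_{t*}\mu\|\le4N=(2/L)\|\mu\|$.
\end{proof}

When there is no thick block, we shall find a surface that all three
beams follow. Call $Y\subset X$ \emph{saturated} for $\phi_t$ if each of
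its points lies in a box for $\phi_t$ that meets $Y$ in a union of
plaques. Relatively open subsets inherit this property. We write
$\gamma^\circ$ for an arc $\gamma$ without its endpoints.

\begin{lem}[Barrier]\label{lem:barrier}
Let $\gamma\subset D_0$ be an arc and $E\subset E_0$ an open interval.
Let $\alpha_k:[0,1]\to D_0$ be paths converging uniformly to a path that
runs inside $\gamma$ from one endpoint to the other. If
$\phi_t(\alpha_k([0,1])\times E)$ is meager for every $k$, then
$\gamma^\circ\times E$ is saturated for $\phi_t$.
\end{lem}

\begin{proof}
By the Schoenflies theorem we may use coordinates on the $u$-plane in
which $\gamma=[-1,1]\times\{0\}$. Call the second coordinate height.
Given $(u,s)\in\gamma^\circ\times E$, take a small open square
$\Sigma\subset D_0$ centered at $u$, whose closure has first coordinates
in $(-1,1)$. Take a box for $\phi_t$ around $(u,s)$ inside
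$\Sigma\times E$. Call a plaque of this box free if it misses every
$\alpha_k([0,1])\times E$. Free plaques are dense, by hypothesis.

A free plaque cannot have points of both positive and negative height.
If it did, its projection would cross some strip
$|\text{height}|\le\eta$ from top to bottom within $\Sigma$. For large
$k$, the path $\alpha_k$ stays inside this strip and passes from one
side of $\Sigma$ to the other. The two paths would meet.

A point of height zero in the box is a limit of points of positive
height on free plaques. Those plaques have nonnegative height
throughout, and hence so does the plaque of the limit point. By symmetry
that plaque also has nonpositive height. So it lies in
$\gamma^\circ\times E$.
\end{proof}

\begin{lem}\label{lem:thin}
If there is no thick block, there is a ghost.
\end{lem}

\begin{proof}
If one of the $\phi_t$ is a function of another on some nonempty open
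set, discard it and apply Theorem~\ref{thm:ghost} there with $T=2$. So
assume that this never happens.

Every product $D\times E\times E$ contains a thin block. Indeed, any
block in it has a sub-block whose image under $I$ or $O$ has no
interior. This image is $\sigma$-compact, hence meager. In the case of
$O$, interchange the two intervals. We can therefore choose thin blocks
\[
 \Omega_1=D_1\times E_1^+\times E_1^-,\qquad
 \Omega_2=D_2\times E_2^+\times E_2^-\subset D_1\times E_1^+\times E_1^+ .
\]
As $\phi_1$ is not a function of $\phi_3$ on $D_2\times E_2^+$, we can
shrink $D_2$ so that $\phi_1$ is nonconstant on $\{u\}\times E_2^+$ for
every $u\in D_2$.

By the Kuratowski--Ulam theorem, the set $\{a:(a,c)\in I(\Omega_1)\}$ is
meager for comeager many $c$. Take a box for $\phi_2$ inside
$D_2\times E_1^-$. The map $\phi_3$ is nonconstant on some plaque of
this box, hence on all nearby plaques, hence on a plaque with such a
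value $c$. The image of that plaque under $\phi_3$ is path connected, so
it contains an arc $\gamma\subset D_2$. By the choice of $c$, the set
$\phi_1(\gamma\times E_1^+)$ is meager. Lemma~\ref{lem:barrier}, with a
constant sequence, shows that $\gamma^\circ\times E_1^+$ is saturated
for $\phi_1$.

Some plaque of $\phi_1$ inside $\gamma^\circ\times E_2^+$ has
nonconstant $\phi_3$. Otherwise $\phi_1$ would be locally constant on
$\{u\}\times E_2^+$ for $u\in\gamma^\circ$. A compact piece of this
plaque projects to a path that runs inside a subarc
$\gamma_1\subset\gamma$ from one endpoint to the other. Approximate this
piece by parallel pieces in the same box, lying in $D_2\times E_2^+$. By
Kuratowski--Ulam again, their $\phi_1$-values $a_k$ can be chosen so
that $\{c:(a_k,c)\in I(\Omega_2)\}$ is meager. Their projections
$\alpha_k$ then satisfy the hypothesis of Lemma~\ref{lem:barrier} for
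$\phi_2$ and $E_2^-$. Hence the surface
\[
 Y=\gamma_1^\circ\times E_2^-
\]
is saturated for $\phi_2$. It is open in $\gamma^\circ\times E_1^+$, so
it is saturated for $\phi_1$. It is plainly saturated for $\phi_3$.

Let $Y_0$ be any nonempty open subset of $Y$, and take a box $B\times E$
for $\phi_t$ that meets $Y_0$ in a nonempty union of plaques. A disc in
this intersection cannot lie in one plaque, so its image under $\phi_t$
contains an arc $\beta$. The set $\beta^\circ\times E$ lies in $Y_0$,
and it is open in $Y$ by invariance of domain. On it, $\phi_t$ is a
function of a submersion to $\R$, namely the parameter along $\beta$.
Make this reduction for $t=1,2,3$ in turn. We obtain a surface with
three submersions to $\R$. Since $3\cdot1<2\cdot2$,
Theorem~\ref{thm:ghost} gives a ghost for them, and it is also a ghost
for the $\phi_t$.
\end{proof}

\section[More than $2n/d$ radiographs can be enough
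\textnormal{\\[1ex] \footnotesize A construction in the style of
Kolmogorov shows that the threshold cannot be raised.}]{More than $2n/d$
radiographs can be enough}
\label{sec:enough}

We now show that the lower bounds are in the right place. The motion
below is merely continuous, and we do not require it to preserve volume.

\begin{thm}[Stable Motion Theorem]\label{thm:enough}
If $1\le d<n$ and $Td>2n$, there is a homeomorphism $\Phi$ of $\R^n$
such that every finite signed measure $\mu$ on $Q$ satisfies
\[
 \Bigl(T-\frac{2n}{d}\Bigr)\|\mu\|\le
 \sum_{t=1}^{T}\|(P\Phi^{t-1})_*\mu\| .
\]
\end{thm}

\begin{proof}
Put $c=T-2n/d$ and $K=[-2,2]^n$. The homeomorphisms of $\R^n$ that are
the identity outside $(-4,4)^n$ form a completely metrizable group in
the uniform topology. Let $\mathcal H$ be the closure, in this group, of
the diffeomorphisms with compact support in $(-4,4)^n$.

For disjoint compact $A,B\subset K$ and $0<\epsilon<c$, let
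$\mathcal U(A,B,\epsilon)$ be the set of $(f_t)\in\mathcal H^T$ for
which there are continuous $h_t:\R^d\to[-1,1]$ with
\[
 \sum_t h_t(Pf_t(x))>c-\epsilon\ \text{ on }A,\qquad
 \sum_t h_t(Pf_t(x))<-c+\epsilon\ \text{ on }B .
\]
This set is open. To prove it dense, start with compactly supported
diffeomorphisms $g_1,\dots,g_T$.

For small $\delta>0$, give the interval $(j\delta,(j+1)\delta)$ the
color $j$ modulo $T$. Let $\lambda_t:\R\to\R$ be continuous, with
$\lambda_t(0)=0$, slope $T$ on intervals of color $t$, and slope zero on
the others. Let $\kappa_t$ apply $\lambda_t$ to each coordinate. It is
within $O(\delta)$ of the identity. Let $k_t(x)$ count the coordinates
of $x$ that lie in intervals of color $t$, so that
\begin{equation}\label{eq:colors}
 \sum_t k_t(x)\le n .
\end{equation}
The set $K_{t,k}=\{x\in K:k_t(x)\le k\}$ is compact, and $\kappa_t$ maps
it into finitely many affine planes of dimension at most $k$.

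Fix a smooth $\chi$ with compact support in $(-4,4)^n$, equal to $1$
near $A$ and to $0$ near $B$. Take $\delta$ so small that $\chi$ has
these values on $\kappa_t(A)$ and $\kappa_t(B)$. For fixed $t$ and small
$v\in\R^n$, the map $g_t'=g_t+\chi v$ is a diffeomorphism. Put
\[
 A_k=Pg_t'\kappa_t(A\cap K_{t,k}),\qquad
 B_k=Pg_t'\kappa_t(B\cap K_{t,k}).
\]
If $k+l<d$, the values of $Pv$ for which $A_k$ meets $B_l$ lie in
finitely many smooth images of $\R^{k+l}$, a null set. Choose $v$ so
that all these pairs are disjoint. For $0\le j<d$ take a continuous
$u_j:\R^d\to[-1,1]$ equal to $1$ on $A_j$ and to $-1$ on $B_{d-1-j}$.
Their average $h_t$ is at least $1-2k/d$ on $A_k$, and at most $-1+2k/d$
on $B_k$. By \eqref{eq:colors}, the function
$\sum_t h_t\circ Pg_t'\kappa_t$ is at least $c$ on $A$ and at most $-c$
on $B$.

It remains to replace $\kappa_t$ by a diffeomorphism. Approximate
$\lambda_t$ on $[-2,2]$, as closely as needed, by a smooth $\lambda$
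with positive derivative that is within $O(\delta)$ of the identity and
equals it outside $[-3,3]$. For $i=1,\dots,n$ in turn, replace $x_i$ by
$(1-\rho)x_i+\rho\lambda(x_i)$. Here $\rho$ is a smooth function of the
other coordinates with values in $[0,1]$, equal to $1$ on $[-3,3]^{n-1}$
and compactly supported in $(-4,4)^{n-1}$. The composite lies in
$\mathcal H$, is within $O(\delta)$ of the identity, and is as close as
needed to $\kappa_t$ on $K$. This proves density.

By Baire's theorem, choose $(f_t)$ within distance $1$ of the identity
and in every $\mathcal U(A,B,\epsilon)$ with $\epsilon$ rational and
$A,B$ finite unions of closed dyadic cubes. It then lies in all the sets
$\mathcal U(A,B,\epsilon)$. Given a signed measure $\mu$ on $K$, take
compact $A$ and $B$ in its positive and negative Hahn sets, carrying all
but $\eta$ of its variation. Integrating $\sum_t h_t\circ Pf_t$ gives
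\[
 \sum_t\|(Pf_t)_*\mu\|\ge(c-\epsilon)(\|\mu\|-\eta)-T\eta .
\]
Let $\epsilon$ and $\eta$ tend to zero. Since $f_1^{-1}(Q)\subset K$,
the resulting estimate holds for measures on $Q$ and the maps
$\tilde f_t=f_tf_1^{-1}$.

Finally we make the dynamics stationary. Let $\tau$ be translation by
$8$ in the last coordinate, so that $P\tau=P$. Define a homeomorphism
$H$ to be $\tau^{t-1}\tilde f_t\tau^{1-t}$ on $\tau^{t-1}([-4,4]^n)$ for
$1\le t\le T$, and the identity elsewhere. Put $\Phi=H\tau H^{-1}$. As
$\tilde f_1$ is the identity, $\Phi^{t-1}=\tau^{t-1}\tilde f_t$ on $Q$.
Thus $P\Phi^{t-1}=P\tilde f_t$ there.
\end{proof}

Theorems~\ref{thm:ghost}, \ref{thm:three} and~\ref{thm:enough} combine
as follows. The statement is the same if only stationary dynamics are
allowed.

\begin{cor}\label{cor:count}
For $1\le d<n$,
\[
 \lceil 2n/d\rceil\le T_{\rm det}(n,d)\le T_{\rm st}(n,d)
 \le\lfloor 2n/d\rfloor+1 .
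\]
All four numbers agree if $d$ does not divide $2n$. Moreover
$T_{\rm st}(3,2)=4$.
\end{cor}

\section[Extension to Nonlinear Measurements \textnormal{\\[1ex]
\footnotesize No $C^1$ camera escapes the lower bounds.}]{Extension to
Nonlinear Measurements}
\label{sec:nonlin}

The nonlinear model of~\cite{VS} allows any smooth measurement function
on a manifold. This freedom does not help.

\begin{cor}
Let $M$ be a smooth $n$-manifold, let $P:M\to\R^d$ be any $C^1$ map with
$1\le d<n$, and let $f_1,\dots,f_T$ be homeomorphisms of $M$. If
$Td<2n$, every nonempty open set contains a ghost for the maps $Pf_t$.
If $(n,d,T)=(3,2,3)$, the conclusion of Theorem~\ref{thm:three} holds
for these maps in every nonempty open set.
\end{cor}

\begin{proof}
The rank of $DP$ is locally constant on a dense open set. In the given
open set, choose $x$ such that every $f_t(x)$ belongs to it. By the rank
theorem, $P$ depends on at most $d$ coordinates of a chart around
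$f_t(x)$. So near $x$ each $Pf_t$ is a function of a submersion to
$\R^d$. Apply Theorem~\ref{thm:ghost} or~\ref{thm:three} to these
submersions, and note that taking images does not increase total
variation.
\end{proof}

\section[Relation to Known Results \textnormal{\\[1ex] \footnotesize The
dual problem is a superposition problem. We say what was known and which
ideas are borrowed.}]{Relation to Known Results}
\label{sec:known}

By Banach space duality, \eqref{eq:stable} holds exactly when every
continuous function on $Q$ is a sum $\sum_t h_t\circ\phi_t$ with
continuous $h_t:\R^d\to\R$. For $d=1$, Kolmogorov~\cite{Ko} found $2n+1$
continuous functions $\phi_t$ with this property. Sternfeld~\cite{St85}
proved that no $2n$ real functions have it on a compact metric space of
dimension $n\ge2$. Simpler proofs are due to Levin~\cite{Le} and
Dzhenzher~\cite{Dz}. With Theorem~\ref{thm:enough}, Sternfeld's theorem
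gives $T_{\rm st}(n,1)=2n+1$.

One cannot get a lower bound for $d\ge2$ by applying that theorem to the
$Td$ scalar coordinates, because a planar radiograph holds much more
information than its two marginals. The closest work that we know on
other targets is~\cite{St83}. It shows that a suitable map with
one-dimensional range can replace two real functions, and that the
resulting count is minimal in many cases. We know of no earlier result
that gives Theorem~\ref{thm:ghost} or Theorem~\ref{thm:three}. The first
yields more than instability: a finite ghost obstructs representation
even with discontinuous $h_t$, and it obstructs uniform approximation.
On the other hand, Sternfeld allows all continuous inner functions,
whereas we need submersions.

For rigid motions no finite number of radiographs is
determining~\cite{SSW}. Vitushkin and Henkin~\cite{VH} proved the
corresponding statement for $C^1$ inner functions in the plane. Such
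results depend on regularity, as Theorem~\ref{thm:enough} shows. The
measure-theoretic delay embedding of~\cite{BOMY} uses the joint law of
the delayed readings, while radiographs supply only their separate laws.
The second conjecture of~\cite{VS} concerns the recovery of one point of
the manifold, and we do not address it.

Several ideas used here are borrowed. Formula \eqref{eq:theta} belongs
to the classical theory of symmetric squares (see~\cite{Bo}), and the
last step of Lemma~\ref{lem:coin} is the usual argument for parametrized
Borsuk--Ulam theorems (see~\cite{Do}). Doubling over shared values
resembles the copy construction of Zhang and Yeung~\cite{ZY}, and
counting parameters against relations resembles Hrushovski's
predimension~\cite{Hr}. The layers of Lemma~\ref{lem:thick} adapt
Sternfeld's arrays to dipoles. Theorem~\ref{thm:enough} adapts
Kolmogorov's staircases and Kahane's category proof~\cite{Ka}, and is
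included to show sharpness. The main new steps are the control of
cancellation in Lemma~\ref{lem:double} and the dichotomy of
section~\ref{sec:three}.

\section[Examples \textnormal{\\[1ex] \footnotesize A table of values
and one run of the construction.}]{Examples}
\label{sec:examples}

The table shows what Corollary~\ref{cor:count} gives in some small
dimensions. For $d=1$ we have also used Sternfeld's theorem.

\begin{center}
\begin{tabular}{c|cccccc}
$(n,d)$ & $(2,1)$ & $(3,2)$ & $(4,2)$ & $(4,3)$ & $(5,3)$ & $(8,3)$\\
\hline
$T_{\rm det}$ & 4 or 5 & 3 or 4 & 4 or 5 & 3 & 4 & 6\\
$T_{\rm st}$ & 5 & 4 & 4 or 5 & 3 & 4 & 6
\end{tabular}
\end{center}

For X-rays, where $d=n-1$, the stable count is now known in every
dimension. It is five for $n=2$, four for $n=3$, and three for $n\ge4$.

To illustrate section~\ref{sec:ghost}, take $n=5$ and $d=T=3$. Suppose
that no vertex cancels in any doubling. Writing D for doubling and A for
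attaching, the construction runs as follows.

\begin{center}
\begin{tabular}{l|ccccccccc}
step & & D & D & A & D & A & D & A & D\\ \hline
vertices & 1 & 2 & 4 & 8 & 16 & 24 & 48 & 64 & 128\\
loose ends & 3 & 4 & 4 & 8 & 8 & 16 & 16 & 32 & 32\\
dimension at least & 5 & 7 & 8 & 16 & 20 & 36 & 48 & 80 & 112
\end{tabular}
\end{center}

The last family has dimension at least $112$, but its radiographs are
specified by $3\cdot32=96$ numbers. Two of its members are therefore
indistinguishable.

\section[Summary and Discussion \textnormal{\\[1ex] \footnotesize What
has been settled, and what is left at the threshold.}]{Summary and
Discussion}
\label{sec:sum}

A suitable continuous motion lets a fixed number of radiographs
determine every finite measure on a cube. No motion by homeomorphisms
brings that number below $2n/d$. For stable reconstruction of a solid
from planar radiographs, the best possible number is four.

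The lower bounds use point masses, so they say nothing about uniqueness
within a class of densities. Our arguments also leave three questions
unanswered.

\begin{itemize}
\item Is stability always impossible when $Td=2n$? For $d\ge2$ we have
proved this only for $(n,d)=(3,2)$.
\item Can three planar radiographs of a solid be determining, although
they cannot be stable?
\item Do Theorems~\ref{thm:ghost} and~\ref{thm:three} hold for arbitrary
continuous maps $\phi_t$? For the first, only Lemma~\ref{lem:attach}
needs a replacement.
\end{itemize}

\end{document}
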